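# Estimating causal excursion effects when the entire history confounds: entropy thresholds for bidirectional asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational mobile health studies, each treatment decision may depend on everything recorded so far. Existing doubly robust estimators of causal excursion effects come with bidirectional asymptotics, in which either the sample size $n$ or the number of decision points $T$ grows. That theory assumes convergence rates for nuisance functions whose dimension grows with $T$. We determine when such inference is possible by any method. We consider mixing processes with discrete covariates and bounded, possibly zero-inflated counts. The propensity score and the outcome regression forget the past at exponential rates that sum to $\gamma$. For the conditional effect, the threshold for root-$nT$ estimation is where $2\gamma$ equals the Shannon entropy rate of the process. For the marginal effect, it is where $2\gamma$ equals the Rényi entropy rate of order $1/2$. Above the thresholds, estimators that need no tuning have the oracle influence function and give valid confidence intervals, even from one participant. Below them, we find the exact local minimax exponents. The usual product-rate condition requires at least twice as much forgetting as either effect does.

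## 1. INTRODUCTION

Mobile health (mHealth) interventions deliver prompts at many decision points and adapt them to a person's recent behavior. The short-term effect of a prompt is summarized by the causal excursion effect (Boruvka et al., 2018; Qian et al., 2021). In a micro-randomized trial the treatment probabilities are known. In an observational study they are not, and identification requires adjustment for the participant's entire history.

Building on Yu et al. (2023), Liu et al. (2024) proposed estimators of conditional and marginal excursion effects for zero-inflated counts, with limit theorems that let either $n$ or $T$ diverge. Their central assumption is that the errors of the estimated propensity score and outcome regression have product $o_P\{(nT)^{-1/2}\}$. Both functions take the whole history as their argument. Longer follow-up therefore supplies more confounders along with more data, and it is unclear when the assumption, or the conclusion, can hold.

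Related work on dependent data reduces the past to a summary of fixed dimension (van der Laan and Malenica, 2018) or imposes product rates (Shi and Dempsey, 2023; Yu et al., 2026). Context trees can estimate a transition law with infinite memory (Rissanen, 1983; Belloni and Oliveira, 2017), but that task is harder than estimating one effect. For independent observations with $d$ covariates, Robins et al. (2008, 2009) located the root-$n$ threshold at average smoothness $d/4$. Double cross-fitting gives root-$n$ inference above that threshold (Newey and Robins, 2018; McClean et al., 2024). A rough covariate density can slow the rates in related problems (Aronow and Lopatto, 2026; Hou and Li, 2026). These results do not cover histories. Histories overlap, they contain earlier treatments and outcomes, and their probabilities differ by exponential factors.

We make three contributions. Let $\gamma$ be the sum of the rates at which the two nuisance functions forget the past, and let $R_s$ be the Rényi entropy rate of order $s$.

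1. We find the local minimax exponents of both effects. The root-$nT$ thresholds are $2\gamma=R_1$ for the conditional effect and $2\gamma=R_{1/2}$ for the marginal effect.
2. Above these thresholds, we establish bidirectional asymptotics with no assumption on nuisance convergence rates. The estimators use neither $\gamma$ nor the entropy.
3. We show that the product-rate condition requires $\gamma\ge R_{1/2}$.

To our knowledge these are the first matching upper and lower bounds for a causal effect under confounding by an unbounded history.

Section 2 gives a motivating example, and Section 3 sets out the model. Section 4 presents the estimators and theorems, which Section 5 illustrates. Section 6 discusses limitations. Proofs are in the appendices.

## 2. MOTIVATING EXAMPLE: DRINK LESS

The Drink Less trial randomized an evening notification to 349 app users on each of 30 days. Liu et al. (2024) studied the number of screen views in the next hour, a count that is usually zero. Their outcome model used one lag of this count. Ignoring older lags causes no bias in the trial, because the randomization probabilities are known.

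Suppose instead that a deployed app sends notifications by an unrecorded rule that responds to past use. Adjusting for $k$ days leaves a bias of order $e^{-\gamma k}$. There are about $e^{kR_1}$ typical patterns of $k$ days, so typical patterns stop recurring near $k=\log(nT)/R_1$. This suggests that the bias can be made negligible when $2\gamma>R_1$.

We show that this guess is right for the conditional effect. It is generally wrong for the marginal effect, which also averages over rare histories such as bursts of heavy use.

## 3. CAUSAL EXCURSION EFFECTS UNDER FADING MEMORY

### 3.1 Notation

We observe $n$ independent participants at $T$ decision points, and write $N=nT$. Participants are always available for treatment. The *record* at time $t$ is $Z_t=(X_t,A_t,Y_t)\in\mathcal Z$. Here $X_t$ lies in a finite set with at least two elements, $A_t\in\{0,1\}$, and $Y_t\in\{0,\dots,B\}$ with $B\ge1$.

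The *past* is the word $Z_1\cdots Z_{t-1}$, and the history $H_t$ consists of the past and $X_t$. A participant's law is given by the kernel $q(z\mid h)$, the probability of record $z$ after past $h$. We write $q(u\mid h)$ for the probability that the word $u$ follows $h$, and $\pi(u)$ when $h$ is empty. The nuisance functions are
$$p_a(H_t)=\Pr(A_t=a\mid H_t),\qquad p=p_1,\qquad \mu_a(H_t)=\mathbb E(Y_t\mid H_t,A_t=a).$$

### 3.2 Causal Excursion Effects and Identification

Under consistency, positivity and sequential ignorability, $\mu_a(H_t)$ is the conditional mean of the potential outcome $Y_t(\bar A_{t-1},a)$ (Qian et al., 2021). The conditional excursion effect $\phi$ is defined by the model
$$\mu_1(H)=e^{\phi}\mu_0(H)\quad\text{for every history }H.\tag{1}$$
The marginal excursion effect over the study is
$$\beta=\log(\psi_1/\psi_0),\qquad \psi_a=\frac1T\sum_{t=1}^T\mathbb E\,\mu_a(H_t).\tag{2}$$
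If the fully marginal effect is the same at all decision points, it equals $\beta$. When estimating $\beta$ we assume neither this nor (1).

### 3.3 Memory and Entropy

In Assumptions 2 and 3, $h$ and $h'$ are any two pasts that end in the same $k\ge0$ records.

**Assumption 1 (Positivity).** $q(z\mid h)\ge c>0$ for all $z$ and $h$.

**Assumption 2 (Mixing).** $|\log q(z\mid h)-\log q(z\mid h')|\le L(1+k)^{-5}$.

**Assumption 3 (Fading memory).** For constants $\gamma_p,\gamma_\mu>0$,
$$|p(h,x)-p(h',x)|\le Le^{-\gamma_pk},\qquad |\mu_a(h,x)-\mu_a(h',x)|\le Le^{-\gamma_\mu k}.$$

Put $\gamma=\gamma_p+\gamma_\mu$. Covariates may respond to all earlier treatments and outcomes, and the process need not be Markov of any order.

Fix any kernel $q^\circ$ that satisfies the assumptions with $(2c,L/2)$ in place of $(c,L)$. Its Rényi entropy rates are
$$R_s=\frac{\Lambda(s)}{1-s},\qquad \Lambda(s)=\lim_{k\to\infty}\frac1k\log\sum_{u\in\mathcal Z^k}\pi^\circ(u)^s .$$
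They are nonincreasing in $s$. Appendix A shows that the limit exists and that $R_s$ tends to the Shannon entropy rate $R_1$ as $s\to1$.

Let $\mathcal Q_\eta$ contain the kernels that satisfy Assumptions 1–3 and $\sup|\log(q/q^\circ)|\le\eta$. In statements about $\phi$, all kernels, including $q^\circ$, also satisfy (1). Consider any sequence of pairs $(n,T)$ with $N\to\infty$. An exponent $r$ is *attainable* if, for some $\eta>0$, some estimator has error $o_P(N^{-r})$ uniformly over $\mathcal Q_\eta$. The *local minimax exponent* is the supremum of the attainable exponents.

## 4. ESTIMATION BY MATCHING ON THE HISTORY

### 4.1 Estimating the Nuisance Functions

The *context of depth $k$* of a decision point consists of its covariate and the preceding $k$ records. It is padded with blanks if fewer records exist. Let $K=\lceil(\log N)^2\rceil$.

List the decision points participant by participant, and cut the list into five consecutive folds whose sizes differ by at most one. If a cut divides a trajectory, the later fold replaces each record before the cut by a fixed element of $\mathcal Z$. The folds serve as pilot, trimming, propensity, outcome and evaluation folds. The roles rotate, so each decision point is evaluated once.

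Let $S(w)$ count the visits to context $w$ in the pilot fold, and let $m(w)=\lfloor S(w)/K\rfloor$. For a history $H$, let $w(H)$ be its deepest context of depth at most $K$ with $S(w)\ge K^4$. Denote that depth by $k(H)$. With $w=w(H)$ and $m=m(w)$, define:

- $\hat p(H)$, the mean of $A$ over the first $m$ visits to $w$ in the propensity fold;
- $\hat\omega_a(H)$, the number of visits to $w$ in that fold needed to see $A=a$ exactly $m$ times, divided by $m$;
- $\hat\mu_a(H)$, the mean of $Y$ over the first $m$ visits to $w$ with $A=a$ in the outcome fold.

If a fold runs out of visits, we use those available and keep the denominator $m$. Any quantity that is still undefined is set to zero.

The estimate $\hat\omega_a$ of $1/p_a$ uses the inverse sampling of Haldane (1945). Separate folds for the two nuisance functions follow Newey and Robins (2018). We stop at a preassigned count because an average over all visits is biased: outcomes affect how often a context recurs (Miller and Sanjurjo, 2018).

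### 4.2 Estimating the Conditional Excursion Effect

Let $k_0$ be the largest $k$ such that at most a fraction $1/K$ of the trimming fold has $k(H)<k$. Put $G=1\{k(H)\ge k_0\}$. The estimator $\hat\phi$ solves
$$\sum_{i,t}G\,(A-\hat p)\,(Ye^{-\hat\phi A}-\hat\mu_0)=0,\tag{3}$$
which is linear in $e^{-\hat\phi}$. Writing $\hat\chi$ for the summand, its standard error is
$$\widehat{\mathrm{se}}=\Big(\sum\hat\chi^2\Big)^{1/2}\Big/\sum GA(1-\hat p)Ye^{-\hat\phi}.$$

**Theorem 1 (Conditional effect).**

(a) *Suppose $\log n/\log N\to\nu$. The local minimax exponent for $\phi$ is $\max(\nu/2,r_C)$, where*
$$r_C=\min_{1\le s\le2}\frac{s\gamma}{2\gamma+(s-1)R_s}.$$
*Moreover, $r_C=1/2$ if and only if $2\gamma\ge R_1$.*

(b) *Suppose $2\gamma>R_1$ and $\eta$ is small enough. As either $n\to\infty$ or $T\to\infty$, uniformly over $\mathcal Q_\eta$,*
$$\hat\phi-\phi=\frac1{Nb}\sum_{i,t}(A-p)(Ye^{-\phi A}-\mu_0)+o_P(N^{-1/2}),$$
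*where $b=T^{-1}\sum_t\mathbb E[\{p(1-p)\mu_0\}(H_t)]$. In addition, $(\hat\phi-\phi)/\widehat{\mathrm{se}}$ converges in distribution to $\mathcal N(0,1)$.*

**Remark 1.** The expansion in (b) is that of the G-estimator supplied with both true nuisance functions. The exponent $r_C$ is attained by a matched-pair estimator, described in Appendix B, whose depth depends on $\gamma$ and the entropy rates.

**Remark 2.** Below the threshold, the best error is $\min\{n^{-1/2},(nT)^{-r_C}\}$ up to subpolynomial factors. Longer follow-up then brings no polynomial gain until $T$ exceeds $n^{1/(2r_C)-1}$. The two directions of bidirectional asymptotics are no longer interchangeable.

### 4.3 Estimating the Marginal Excursion Effect

Define
$$\xi_a=\mu_a+1\{A=a\}\frac{Y-\mu_a}{p_a},\qquad \xi=\frac{\xi_1}{\psi_1}-\frac{\xi_0}{\psi_0}.$$
Obtain $\hat\xi_a$ by substituting $\hat\mu_a$ for $\mu_a$ and $\hat\omega_a$ for $1/p_a$. Let $\hat\psi_a$ be its average over all decision points, and let $\hat\xi=\hat\xi_1/\hat\psi_1-\hat\xi_0/\hat\psi_0$. Put
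$$\hat\beta=\log(\hat\psi_1/\hat\psi_0),\qquad \hat V=\frac1N\sum_i\sum_{|t-t'|\le K}\hat\xi_{it}\hat\xi_{it'} .$$

**Theorem 2 (Marginal effect).**

(a) *Suppose $T/\log N\to\infty$. The local minimax exponent for $\beta$ is*
$$r_M=\max\{r\in[0,1/2]:\ rR_{1-r}\le\gamma\}.$$
*Thus $r_M=1/2$ if and only if $2\gamma\ge R_{1/2}$. The estimator $\hat\beta$ attains every $r<r_M$, with no restriction on $T$.*

(b) *Suppose $2\gamma>R_{1/2}$ and $\eta$ is small enough. As either $n\to\infty$ or $T\to\infty$, uniformly over $\mathcal Q_\eta$,*
$$\hat\beta-\beta=\frac1N\sum_{i,t}\xi_{it}+o_P(N^{-1/2}),$$
*and $(N/\hat V)^{1/2}(\hat\beta-\beta)$ converges in distribution to $\mathcal N(0,1)$.*

**Remark 3.** Under (1), poorly matched histories can be discarded, so typical histories determine the threshold. Discarding them would change $\beta$. Hence, when $R_1<2\gamma<R_{1/2}$ and $T/\log N\to\infty$, only the conditional effect is estimable at the root-$N$ rate.

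**Remark 4.** The marginal score is generally not a martingale difference. For example, it is serially correlated when a persistent covariate moderates the effect. For this reason $\hat V$ includes lagged products, which the variance formula of Liu et al. (2024) omits.

### 4.4 The Product-Rate Condition

Let $\|f\|^2=T^{-1}\sum_t\mathbb Ef(H_t)^2$, where $H_t$ belongs to a new participant.

**Theorem 3.** *Suppose $\gamma<R_{1/2}$ and $T/\log N\to\infty$. There is $\epsilon_0>0$ such that, for every $\eta>0$, all large $N$, and all estimators $\tilde p$ and $\tilde\mu_a$,*
$$\sup_{\mathcal Q_\eta}\big(\mathbb E\|\tilde p-p\|^2\big)^{1/2}\ \sup_{\mathcal Q_\eta}\big(\mathbb E\|\tilde\mu_a-\mu_a\|^2\big)^{1/2}\ge N^{-1/2+\epsilon_0}.$$
*This holds with or without model (1).*

Throughout the range $R_{1/2}/2<\gamma<R_{1/2}$, therefore, no learners have worst-case rates that meet the product condition. Both of our confidence intervals remain valid there.

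## 5. NUMERICAL ILLUSTRATION

Let $q^\circ$ generate independent records with independent components. Let $X$ and $A$ be fair coins. Let $Y$ be zero with probability $0.9$ and otherwise uniform on $\{1,\dots,30\}$. Then $R_1\approx2.05$ and $R_{1/2}\approx3.36$, and the zero-inflated outcome accounts for the whole gap.

Suppose the analyst allows for memory that decays by the factor $\rho=e^{-\gamma_p}=e^{-\gamma_\mu}$ per decision point. The theorems give the following thresholds.

| Goal | Threshold | Value of $\rho$ at the threshold |
|---|---|---|
| Root-$N$ inference for $\phi$ | $2\gamma=R_1$ | 0.60 |
| Root-$N$ inference for $\beta$ | $2\gamma=R_{1/2}$ | 0.43 |
| Product rate (necessary condition) | $\gamma=R_{1/2}$ | 0.19 |

If instead all records are equally likely, then $R_s\equiv R$. The exponents become $r_C=\min\{1/2,2\gamma/(2\gamma+R)\}$ and $r_M=\min(1/2,\gamma/R)$. These have the form of the rate of Robins et al. (2009) and the unknown-density rate of McClean et al. (2024), with entropy in place of dimension.

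## 6. DISCUSSION

Under confounding by the entire history, bidirectional inference depends on a comparison between forgetting and entropy. The relevant entropy depends on the estimand.

Our results have limits. Below the thresholds we determine exponents but not subpolynomial factors, and we do not settle whether the exact root-$N$ rate is attainable at equality. We treat scalar effects and finite record spaces. The powers of $K$ were chosen for the proofs, and finite-sample performance has not been studied. Finally, the marginal lower bound uses the freedom that Assumption 2 leaves in the covariate dynamics. Stronger assumptions on those dynamics may lower the marginal threshold.

## APPENDIX A. Preliminary Lemmas

The positive constants $C$ and $c'$ may change between lines but do not depend on $n$, $T$ or $q$. All stochastic orders are uniform over $\mathcal Q_\eta$. We take $N$ large and $\eta\le\min(\gamma_p,\gamma_\mu)$.

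### A.1 Mixing and entropy

Put $v_k=L(1+k)^{-5}$ and $\Gamma=\exp\sum_kv_k$. Assumption 2 gives
$$\Gamma^{-1}\le q(u\mid h)/q(u\mid h')\le\Gamma\quad\text{for all }u,h,h'.\tag{4}$$
Fekete's lemma, applied in both directions, shows that $\Lambda(s)$ exists for $s\ge0$ and that
$$\Gamma^{-s}e^{k\Lambda(s)}\le\sum_{u\in\mathcal Z^k}\pi^\circ(u)^s\le\Gamma^se^{k\Lambda(s)}.\tag{5}$$
Thus $\Lambda$ is continuous and convex, with $\Lambda(1)=0$. It is strictly decreasing because $\pi^\circ(u)\le(1-c)^k$. On $\mathcal Q_\eta$ we also have $|\log\{\pi(u)/\pi^\circ(u)\}|\le\eta k$.

**Lemma 1.** *The continuations of any two pasts can be coupled so that the last step $\ell$ at which they differ satisfies $\mathbb E\ell^3\le C$. If $f_t$ depends only on $Z_{t-k},\dots,Z_t$, then from any initial past,*
$$\operatorname{Var}\sum_tf_t\le C(k+1)\sum_t\mathbb Ef_t^2.\tag{6}$$

*Proof.* Couple maximally at each step, as in Bressaud et al. (1999). After $k$ consecutive agreements, the next records agree with probability at least $e^{-v_k}$. So, from the start or from any disagreement, there is no further disagreement with probability at least $1/\Gamma$. The next one occurs $k+1$ steps later with probability at most $v_k$.

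The waiting time for the $j$th disagreement, set to zero if there is none, therefore has third moment at most $(1-1/\Gamma)^{j-1}\sum_k(k+1)^3v_k$. Minkowski's inequality gives $\mathbb E\ell^3\le C$.

It follows that the uniform mixing coefficient at lag $j$ satisfies $\varphi_j\le Cj^{-3}$. Variables separated by that lag obey $|\operatorname{Cov}(f,g)|\le2\varphi_j^{1/2}\|f\|_2\|g\|_2$ (Ibragimov, 1962). Summing, with Cauchy–Schwarz for overlapping windows, gives (6). ∎

Call a bounded function $f$ of words *regular* if it differs by at most $C(1+k)^{-5}$ at words that end in the same $k$ records. Write $f_t=f(Z_1\cdots Z_t)$ and $F=\sum_{t\le T}f_t$.

**Lemma 2.** *Let $f$ be regular.*

(a) *$F-\mathbb EF$ is a sum of $T$ martingale differences bounded by $C$.*

(b) *$|\operatorname{Cov}(f_t,f_{t+j})|\le C(1+j)^{-3}$ and $|\mathbb Ef_{t+j}-\mathbb Ef_t|\le Ct^{-3}$.*

(c) *If $\operatorname{Var}F\ge c'T$, the standardized sum of $n$ independent copies of $F$ tends to $\mathcal N(0,1)$ as $N\to\infty$.*

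*Proof.* By Lemma 1, the expectations of $f$ taken $j$ steps after two different pasts differ by at most
$$C\,\mathbb E\{1+(j-\ell)_+\}^{-5}\le C(1+j)^{-3}.\tag{7}$$
This gives (b). It also bounds the Doob differences
$$D_t=\sum_{t'=t}^T\{\mathbb E(f_{t'}\mid Z_1,\dots,Z_t)-\mathbb E(f_{t'}\mid Z_1,\dots,Z_{t-1})\},$$
which gives (a).

Truncating this sum at $t'=t+J$ changes $D_t$ by $O(J^{-2})$. For fixed $J$, the truncated sum is within $O(k^{-5})$ of a function of the last $k$ records, by regularity and Assumption 2. Hence (6) yields $N^{-1}\sum_{i,t}(D_{it}^2-\mathbb ED_{it}^2)=o_P(1)$. After standardization the differences tend uniformly to zero, and their sum of squares tends to one in probability. The martingale central limit theorem (McLeish, 1974) gives (c). ∎

Apply (a) under $q^\circ$ to $f_t=\log q^\circ(Z_t\mid Z_1\cdots Z_{t-1})$. Jensen's inequality and Hoeffding's lemma give
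$$0\le\frac1k\log\sum_{u\in\mathcal Z^k}\pi^\circ(u)^{1+\theta}-\frac\theta k\,\mathbb E\log\pi^\circ(Z_1\cdots Z_k)\le C\theta^2 .$$
Letting $k\to\infty$ and then $\theta\to0$ shows that $R_1$ exists and that $R_s\to R_1$ as $s\to1$.

**Lemma 3.** (a) *For $s\in(0,1)$ and $\epsilon>0$, there is $\lambda>0$ such that, for all large $k$, some $W\subset\mathcal Z^k$ satisfies*
$$\max_{u\in W}\pi^\circ(u)\le e^{-k\lambda},\qquad \pi^\circ(W)\ge e^{k\{\Lambda(s)-(1-s+\epsilon)\lambda\}}.$$
(b) *For $\theta>0$,*
$$\liminf_k\frac1k\log\sum_{u\in\mathcal Z^k}\min_{1\le s\le2}\{e^{\theta k}\pi^\circ(u)\}^s\ge\min_{1\le s\le2}\{s\theta+\Lambda(s)\}.$$

*Proof.* Fix a block length $J$ and a distribution $\rho$ on $\mathcal Z^J$. Put $E_\rho=-J^{-1}\sum\rho\log\rho$ and $\lambda_\rho=-J^{-1}\sum\rho\log\pi^\circ\ge c$.

Consider the words whose $\lfloor k/J\rfloor$ blocks have the empirical distribution closest to $\rho$. There are $e^{k\{E_\rho+o(1)\}}$ of them. By (4), each has $-k^{-1}\log\pi^\circ(u)$ within $J^{-1}\log\Gamma+o(1)$ of $\lambda_\rho$. The Gibbs variational formula and (5) give
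$$\max_\rho(E_\rho-s\lambda_\rho)\ge\Lambda(s)-sJ^{-1}\log\Gamma .$$
For (a), take the maximizer, $\lambda=\lambda_\rho-2J^{-1}\log\Gamma$, and $J$ large. For (b), note that $E_\rho+s(\theta-\lambda_\rho)$ is concave in $\rho$ and linear in $s$. Exchange the maximum and minimum by the minimax theorem, and let $J\to\infty$. ∎

### A.2 The matching estimates

Let $P^*$ be the law under which a trajectory restarts at each cut from the replaced past. Under $P^*$ the folds are independent. By (4), the true law satisfies $P\le\Gamma^4P^*$, so stochastic orders proved under $P^*$ hold under $P$. Replacing pasts changes the sum of a regular function over the sample by $O(1)$. We may therefore analyze all remainders under $P^*$, with the replaced histories. Below, $j$ indexes the decision points of a fold.

**Lemma 4.** *There is an event $\mathcal G$ with probability tending to one on which every context with $S(w)\ge K^4$ has between $Km(w)/C$ and $CKm(w)$ visits with each treatment in each fold. For $0<r<1$ and $k\le K$,*
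$$\sum_j\Pr\{k(H_j)<k,\ \mathcal G\}\le CK^5N^{1-r}e^{k\{\Lambda(1-r)+\eta\}}.\tag{8}$$
*Consequently, if $\Lambda(1-r)+\eta\le g$, then*
$$\sum_je^{-gk(H_j)}=O_P(K^6N^{1-r}).\tag{9}$$

*Proof.* Let $S$ count the visits to one context with one treatment in one fold. Split the decision points by their position modulo $K+1$. Within a class the windows are disjoint. By (4), the probability of a visit given the earlier windows is within a factor $\Gamma$ of its unconditional probability. Iterated conditioning within classes, followed by Hölder's inequality across classes, gives
$$\mathbb Ee^{S/(K+1)}\le e^{2\Gamma\mathbb ES/(K+1)},\qquad \mathbb Ee^{-S/(K+1)}\le e^{-\mathbb ES/\{2\Gamma(K+1)\}}.$$
There are $e^{O(K)}$ contexts. Markov's inequality and a union bound show that, with probability tending to one, all these counts satisfy
$$\mathbb ES/C-CK^3\le S\le C\,\mathbb ES+CK^3.\tag{10}$$
Let $\mathcal G$ be this event. The same argument applies to counts over the uncut sample.

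For a context $w$ of depth $k$ whose records form the word $u$, put $e(w)=n(T-k)_+\pi(u)$ if $w$ has no blanks. Otherwise put $e(w)=n\pi(u)1\{|u|<T\}$. Each fold contains $n/5+O(1)$ copies of each time $t$, and hence $n(T-k)_+/5+O(K)$ points with $t>k$. At most $4K$ points have replaced records in their contexts. Therefore
$$e(w)/C-CK\le\mathbb ES\le Ce(w)+CK,$$
which with (10) proves the first claim.

On $\mathcal G$, the event $k(H)<k$ forces the depth-$k$ context of $H$ to have $e(w)\le CK^4$. The left side of (8) is thus at most
$$4K+C\sum_we(w)1\{e(w)\le CK^4\}\le4K+CK^4\sum_we(w)^{1-r},$$
where $w$ runs over contexts of depth $k$. Applying (5) to each of the $k+1$ possible lengths of $u$ gives (8). For (9), multiply (8) by $e^{-g(k-1)}$, sum over $k\le K$, and add $Ne^{-gK}$. ∎

**Lemma 5.** *Let $f$ be $p$ or $1/p_a$, with estimate $\hat f$, and let $\mu$ be $\mu_0$ or $\mu_1$. Let $G_j\in[0,1]$ depend only on $H_j$ and the pilot and trimming folds. Over the evaluation fold,*
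$$\sum_j\{(\hat f-f)^2+(\hat\mu-\mu)^2\}(H_j)=O_P(N/K^3),\tag{11}$$
$$\Big|\sum_jG_j\{(\hat f-f)(\hat\mu-\mu)\}(H_j)\Big|\le C\sum_jG_je^{-\gamma k(H_j)}+O_P\{(N/K)^{1/2}\}.\tag{12}$$

*Proof.* Condition on the pilot fold. For each estimate, define its noise $\varepsilon(w)$ by letting $m(w)\varepsilon(w)$ be the sum, over the visits used, of
$$A-p,\qquad 1-1\{A=a\}/p_a,\qquad\text{or}\qquad Y-\mu_a,$$
for $\hat p$, $\hat\omega_a$ and $\hat\mu_a$ respectively. Each sum is a stopped martingale with bounded increments. Its expected number of increments is at most $m(w)/c$, so $\mathbb E\varepsilon(w)^2\le C/m(w)\le C/K^3$. Different contexts of the same depth use disjoint decision points, so their noises are uncorrelated.

On $\mathcal G$, an estimate minus its noise is an average of $m(w)$ true values at histories with context $w$. Thus
$$\hat f-f=d_f+\varepsilon_f,\qquad \hat\mu-\mu=d_\mu+\varepsilon_\mu,$$
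where $|d_f|\le Ce^{-\gamma_pk(H)}$ and $|d_\mu|\le Ce^{-\gamma_\mu k(H)}$ on $\mathcal G$. By (9) with $r$ small, $\sum_j(d_f^2+d_\mu^2)=O_P(N^{1-c'})$. Together with the independence of the folds, this proves (11).

For (12), write the product as $d_fd_\mu+(\hat f-f)\varepsilon_\mu+d_\mu\varepsilon_f$. The first part gives the first term of the bound. Each other part gives a sum $\sum_jU_j\varepsilon\{w(H_j)\}$, in which the $U_j$ do not depend on the fold that generates $\varepsilon$.

Condition on the other four folds. With probability tending to one, they assign at most $CKm(w)$ evaluation points to each $w$. Apply Cauchy–Schwarz across depths and then within contexts. The conditional second moment of the sum is at most
$$(K+1)\sum_w\frac C{m(w)}\Big(\sum_{j:w(H_j)=w}U_j\Big)^2\le CK^2\sum_jU_j^2=O_P(N/K).\qquad∎$$

### A.3 Perturbations

Let $\bar q(\cdot\mid h)$ be $q^\circ$ evaluated at the last $k$ records of $h$, or at $h$ itself if it is shorter. This kernel satisfies the assumptions with $(2c,L/2)$, and it satisfies (1) if $q^\circ$ does.

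Call $q$ a *small perturbation* if it depends on $h$ only through the same records, and $\log q$, $p$ and $\mu_a$ differ from those of $\bar q$ by at most $Lk^{-5}/4$, $Le^{-\gamma_pk}/4$ and $Le^{-\gamma_\mu k}/4$. Say that a decision point *visits* $u\in\mathcal Z^k$ if its past ends in $u$.

**Lemma 6.** *For large $k$, every small perturbation lies in $\mathcal Q_\eta$ and has $q(u\mid h)\asymp\pi^\circ(u)$ for $u\in\mathcal Z^k$. For $W\subset\mathcal Z^k$, consider pairs of visits to a common word of $W$. The expected numbers of such pairs with overlapping and with disjoint windows are at most*
$$CNk\max_{u\in W}\pi^\circ(u)\qquad\text{and}\qquad CN^2\sum_{u\in W}\pi^\circ(u)^2 .$$

*Proof.* Pasts that share $k$ final records have the same kernel. For pasts that share fewer, the triangle inequality gives Assumptions 2 and 3. Also $\sup|\log(q/q^\circ)|=O(k^{-5})$. With (4), this gives the first two claims and the bound for disjoint windows.

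If two equal windows overlap at lag $j<k$, the later one is the periodic extension of the $j$ records before it. Given those records only one word can produce the match. There are at most $Nk$ such pairs of windows, which gives the remaining bound. ∎

In the lower bounds we use the amplitudes
$$\alpha_p=\epsilon_1e^{-\gamma_pk},\qquad\alpha_\mu=\epsilon_1e^{-\gamma_\mu k},\qquad\Delta=\alpha_p\alpha_\mu,$$
where $\epsilon_1>0$ is a sufficiently small constant.

## APPENDIX B. Proof of Theorem 1

The ratio that defines $r_C$ equals $1/2$ at $s=1$. For $s>1$ it is at least $1/2$ exactly when $2\gamma\ge R_s$. Since $\sup_{s>1}R_s=R_1$, the last claim of (a) follows.

Put $U=Ye^{-\phi A}$, so that $\mathbb E(U\mid H,A)=\mu_0(H)$. Put $\kappa_*=r_C/\gamma$ and
$$M_k=\sum_{u\in\mathcal Z^k}\min\{N\pi(u),N^2\pi(u)^2\}.$$
The definition of $r_C$ is equivalent to
$$\min_{1\le s\le2}\{s+\kappa_*\Lambda(s)\}=2r_C.\tag{13}$$

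**Upper bound.** The first records of the participants are independent and identically distributed. They give a plug-in estimator with error $O_P(n^{-1/2})$. Let $k=\lceil\kappa_*\log N\rceil$. If $T\le k$, this estimator attains every $r<1/2$, so suppose $T>k$.

Use two folds, and keep the points whose depth-$k$ context has no blank or replaced record. For each context and each $j$, pair its $j$th visits in the two folds whenever both exist. Let $M$ be the number of pairs. Among pairs with different treatments, let $e^{\tilde\phi}$ be the total treated outcome divided by the total untreated outcome. With primes marking the second member,
$$e^{\tilde\phi-\phi}-1=\frac{\sum(A-A')(U-U')}{\sum\{A(1-A')Y'+A'(1-A)Y\}}.\tag{14}$$

Let $g$ be either summand. Obtain $g_1$ by integrating out $(A,Y)$ given $H$, and $g_2$ by also integrating out $(A',Y')$ given $H'$. Given one fold, the pairing of a point in the other is decided before its treatment is drawn. Hence $\sum(g-g_1)$ is a martingale in the first fold given the second, and $\sum(g_1-g_2)$ is a martingale in the second given the first. So $\mathbb E\{\sum(g-g_2)\}^2\le C\,\mathbb EM$.

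Independent counts satisfy $\mathbb E\min(S,S')\le\min(\mathbb ES,\mathbb ES\,\mathbb ES')$, and thus $\mathbb EM\le CM_k$. In the numerator of (14), $g_2=(p-p')(\mu_0-\mu_0')=O(e^{-\gamma k})$. In the denominator, $g_2\ge c^3$.

To bound $M$ below, fix a covariate value $x_0$. Each fold contains at least $N/(CK)$ disjoint windows of $k+1$ consecutive records of one participant. Given the earlier data, a window shows the context $(u,x_0)$ with probability at least $c\pi(u)/\Gamma$. Randomized thinning makes these probabilities exact, and produces an independent sample from $\pi$ of binomial size.

With probability tending to one, that size exceeds an independent Poisson variable with mean $N'=N/(CK)$, for $C$ large. Then $M\ge\sum_u\min(P_u,P_u')$, where the variables are independent Poisson with means $\lambda_u=N'\pi(u)$. Each minimum has mean at least $c'\min(\lambda_u,\lambda_u^2)$ and variance at most $2\min(\lambda_u,\lambda_u^2)$.

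Lemma 3(b) and (13) give $M_k\ge N^{2r_C-2\eta\kappa_*-o(1)}$. For small $\eta$, Chebyshev's inequality therefore gives $M\ge M_k/(CK^2)$ with probability tending to one. Thus
$$\tilde\phi-\phi=O_P(e^{-\gamma k}+K^2M_k^{-1/2}),$$
and every $r<r_C$ is attainable.

**Lower bound.** We adapt the correlated signs of Robins et al. (2009). Take $\kappa$ with $\gamma\kappa>\max(\nu/2,r_C)$. Let $k=\lceil\kappa\log N\rceil$ and $W=\{u\in\mathcal Z^k:N\pi^\circ(u)\le1\}$.

Independently for each $u\in W$, draw uniform signs $\sigma,\tau$. Under hypothesis $\iota=0$ the two signs are independent, and under $\iota=1$ they are equal. For pasts that do not end in a word of $W$, set $\sigma=\tau=0$.

Keep the covariate kernel of $\bar q$ and set $p=\bar p+\alpha_p\sigma\bar p(1-\bar p)$. Multiply the conditional probability of each positive outcome by
$$\frac{1+\iota\Delta\bar p+\alpha_\mu\tau}{(1+\iota\Delta)^A},$$
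and put the remaining mass at zero. This is a small perturbation, and it satisfies (1) with $\phi=\phi^\circ-\log(1+\iota\Delta)$. For $u\in W$, since $\mathbb E\sigma\tau=\iota$,
$$\mathbb E\{p(1+\iota\Delta\bar p+\alpha_\mu\tau)\}=\bar p(1+\iota\Delta),\qquad \mathbb E\{(1-p)(1+\iota\Delta\bar p+\alpha_\mu\tau)\}=1-\bar p .$$
So the prior mean of the kernel at $u$ is $\bar q$ under both hypotheses.

The likelihood and the priors factor over words. The predictive law of a record therefore depends only on earlier visits to the same word. At a first visit to a word of $W$, the two predictive laws coincide. Outside $W$ they differ by $O(\Delta)$.

For $j\le K^4$ visits to one word of $W$, the likelihood ratio against $\bar q$ is
$$(a_0+a_1\sigma)(b_0+b_1\tau)+O(j\Delta).$$
Here the coefficients do not depend on $\iota$, and $a_0,b_0=1+o(1)$, $a_1=O(j\alpha_p)$, $b_1=O(j\alpha_\mu)$. Its two prior means are $1+o(1)$ and differ by $O(j^2\Delta)$. The predictive laws at repeat visits thus differ by $O(K^8\Delta)$. All predictive probabilities are at least $c$.

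Stop reading the data just before any word of $W$ receives more than $K^4$ visits. By (10), stopping has probability $o(1)$ under both hypotheses. By Lemma 6, the expected number of points that are not first visits to words of $W$ is at most $C(nk+M_k^\circ)$, where $M_k^\circ$ is $M_k$ computed under $q^\circ$. Equations (5) and (13) give $M_k^\circ\le CN^{2r_C}$.

By the chain rule, the Kullback–Leibler divergence between the stopped mixtures is at most
$$CK^{16}\Delta^2(nk+N^{2r_C})\to0 .$$
The total variation distance between the full mixtures therefore tends to zero. Their effects differ by $\log(1+\Delta)\asymp N^{-\gamma\kappa}$, so $\gamma\kappa$ is not attainable. This proves (a).

**Asymptotic normality.** Choose $\kappa\in(1/(2\gamma),1/R_1)$. Then choose $r$ and $\eta$ so small that $\kappa\{\Lambda(1-r)+\eta\}<r$. By (8) and Markov's inequality, $k_0\ge\kappa\log N$ with probability tending to one. Hence $e^{-\gamma k_0}=o_P(N^{-1/2})$.

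Next condition on the pilot fold, and count the points with $k(H)<k$. By (4) and the fold composition described in Lemma 4, the expected count in the evaluation fold is at most $\Gamma$ times that in the trimming fold, plus $O(K)$. By (6), both variances are at most $CKN$. Chebyshev's inequality and a union bound over $k\le K$ show that $O_P(N/K)$ evaluation points have $G=0$.

Put $\chi=(A-p)(U-\mu_0)$. At the true $\phi$, the summand in (3) equals
$$\chi-(1-G)\chi+G(p-\hat p)(U-\mu_0)+G(A-p)(\mu_0-\hat\mu_0)+G(p-\hat p)(\mu_0-\hat\mu_0).$$
Given the other folds, the three middle terms are martingale differences. Their predictable variation is $o_P(N)$, by the trimming bound and (11). The last term sums to $o_P(N^{1/2})$ by (12).

By (11) and Lemma 2(a), the coefficient of $e^{-\hat\phi}$ in (3) is $N\{e^\phi b+o_P(1)\}$, and $b\ge c^3$. Solving (3) gives the expansion. The function $\chi$ is regular, and it is a martingale difference with variance bounded below. Lemma 2(c) gives normality. Finally, (11) and Lemma 2(a) give $\sum\hat\chi^2=\sum\mathbb E\chi^2+o_P(N)$, which justifies the standard error. ∎

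## APPENDIX C. Proof of Theorem 2

**Upper bound.** With $I=1\{A=a\}$,
$$\hat\xi_a-\xi_a=-p_a(\hat\omega_a-p_a^{-1})(\hat\mu_a-\mu_a)+\hat\omega_a(\hat\mu_a-\mu_a)(p_a-I)+I(\hat\omega_a-p_a^{-1})(Y-\mu_a).$$
The last two terms are martingale differences given the other folds. Since $|\hat\mu_a-\mu_a|\le B$, their predictable variation is $O_P(N/K^3)$ by (11). Apply (12) to the first term with $G_j=p_a(H_j)$, and then apply (9). Whenever $\Lambda(1-r)+\eta\le\gamma$,
$$\hat\psi_a=\frac1N\sum\xi_a+O_P\{K^6N^{-r}+(NK)^{-1/2}\}.$$
By Lemma 2(a), the average is $\psi_a+O_P(N^{-1/2})$. Since $\psi_a\in[c,B]$, every $r<r_M$ is attained.

**Asymptotic normality.** If $2\gamma>R_{1/2}$, then $\Lambda(1/2)<\gamma$ and we may take $r>1/2$ above. The delta method gives the expansion in (b).

The function $\xi$ is regular. To apply Lemma 2(c), we must show that $F=\sum_t\xi_{it}$ has variance at least $c'T$. A record with $(A,Y)=(1,0)$ has $\xi\le-c/B$, and one with $(A,Y)=(0,0)$ has $\xi\ge c/B$. After any past, a given run of $J$ records of either kind has probability at least $c^J$. By (7), the conditional expectations of $F$ after the two runs differ by at least $2cJ/B-C$, which exceeds one for a fixed large $J$. Summing the Doob increments over blocks gives $\operatorname{Var}F\ge\lfloor T/J\rfloor c^J/2$. If $T<J$, compare two runs of length $T$ instead.

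It remains to show that $\hat V$ is consistent. By (11), $N^{-1}\sum(\hat\xi-\xi)^2=O_P(K^{-3})$. Replacing $\hat\xi$ by $\xi$ therefore changes $\hat V$ by $O_P(K^{-1/2})$. Each product at lag at most $K$ is regular after division by $K^5$. By Lemma 2(a), the resulting statistic is within $O_P(K^6N^{-1/2})$ of its mean. By Lemma 2(b), that mean is
$$\frac{\operatorname{Var}F}T+O(K^{-2})+\frac1T\sum_{|t-t'|\le K}\mathbb E\xi_{it}\,\mathbb E\xi_{it'} .$$
Since $\sum_t\mathbb E\xi_{it}=0$, Lemma 2(b) also gives $\sum_t|\mathbb E\xi_{it}|\le C$. The last term is thus zero when $T\le K$ and $O(1/K)$ otherwise. This proves (b).

**Lower bound when $r_M<1/2$.** We use moment matching (Lepski et al., 1999), which Zeng et al. (2024) and Aronow and Lopatto (2026) applied to unknown covariate distributions. Here the covariate distribution must be altered through the kernel of the process.

Apply Lemma 3(a) with $s=1-r_M$, so that $\Lambda(s)=\gamma$. Take $k=\lceil(1+\epsilon)\lambda^{-1}\log N\rceil$ and $r'=(1+\epsilon)(r_M+\epsilon)$, with $\epsilon$ so small that $r'<1/2$. Then
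$$\max_{u\in W}N\pi^\circ(u)\le N^{-\epsilon},\qquad\Delta\,\pi^\circ(W)\ge c'N^{-r'}.\tag{15}$$

*The kernels.* Fix covariate values $x_1\ne x_2$. At each $u\in W$, suppressing the conditioning on $u$, set
$$\begin{aligned}
q(x_1,1,y)&=(1+\zeta)\,\bar q(x_1,1,y)+\alpha_\mu\tau\,(1\{y=1\}-1\{y=0\}),\\
q(x_1,0,y)&=(1+\zeta+\alpha_p\sigma)\,\bar q(x_1,0,y),\\
q(x_2,a,y)&=\Big\{1-\frac{\zeta\bar q(x_1)+\alpha_p\sigma\bar q(x_1,0)}{\bar q(x_2)}\Big\}\,\bar q(x_2,a,y).
\end{aligned}$$
Omitted arguments are summed out, and all other probabilities are unchanged. This kernel is affine in $(\zeta,\sigma,\tau)$. It changes $p$ by $O(\alpha_p)$ and $\mu_1$ by $O(\alpha_\mu)$, and it leaves $\mu_0$ fixed. For $0\le\zeta\le\epsilon_1k^{-5}$ and signs $\sigma,\tau$, it is a small perturbation.

Let $F_a(h)=\sum_xq(x\mid h)\mu_a(h,x)$. At a word of $W$, the function $F_0$ is affine in the parameters, and
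$$F_1=\text{affine}+\Delta\,\frac{\bar q(x_1,0)}{\bar q(x_1,1)}\,\frac{\sigma\tau}{1+\zeta}.\tag{16}$$

*The priors.* Fix an integer $m>1/\epsilon$ and put $\delta=\epsilon_1k^{-5}/m$. Independently at each word, draw $J\sim\mathrm{Binomial}(m,1/2)$ and an independent uniform sign $\sigma$. Set $\zeta=\delta J$. The two priors take $\tau=\pm(-1)^J\sigma$.

We have $\mathbb E\{(-1)^J\zeta^j\}=0$ for $j<m$. Hence every polynomial of degree at most $m+1$ in $(\zeta,\sigma,\tau)$ has the same mean under both priors. In contrast,
$$\vartheta:=\mathbb E\frac{(-1)^J}{1+\zeta}=\frac{2^{-m}m!\,\delta^m}{\prod_{j=1}^m(1+j\delta)}\asymp k^{-5m}.$$

*Typical samples.* Let $\mathcal E$ be the event that:

- no word of $W$ is visited more than $m$ times;
- $W$ receives at most $CN\pi^\circ(W)$ visits;
- at least $c'N\pi^\circ(W)$ words of $W$ are visited exactly once, with $X=x_2$ at that visit.

This event has probability tending to one, uniformly over our kernels. By Lemma 6 and (15), the expected number of overlapping repeats is $O(kN^{-\epsilon})$. The expected number of sets of $m+1$ disjoint visits to a common word is at most $\sum_{u\in W}\{CN\pi^\circ(u)\}^{m+1}=O(N^{1-\epsilon m})$. This gives the first property.

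Since $T\ge2k$, the number of visits to $W$ and the number with $X=x_2$ both have means of order $N\pi^\circ(W)\ge c'N^{1/2}$. They concentrate by (6). Lemma 6 shows that repeats form a vanishing fraction of them. This gives the other two properties.

*The posteriors.* On $\mathcal E$, the likelihood ratio $L_u(\zeta,\sigma,\tau)$ against $\bar q$ at word $u$ is a polynomial of degree at most $m$. Every sample in $\mathcal E$ therefore has the same probability under both mixtures. The posterior means of affine functions also agree.

On the support of the priors, $L_u=L_u(\zeta,0,0)+O(\alpha_p+\alpha_\mu)=1+o(1)$. Moreover, $\{L_u(\zeta,0,0)-L_u(-1,0,0)\}/(1+\zeta)$ is a polynomial of degree below $m$. The two posterior means of $\sigma\tau/(1+\zeta)$ consequently differ by
$$\{2+o(1)\}\,\vartheta\,L_u(-1,0,0)+O(\alpha_p+\alpha_\mu).$$
A visit contributes to $L_u(-1,0,0)$ the factor $0$ if $X=x_1$, the factor $1+\bar q(x_1)/\bar q(x_2)$ if $X=x_2$, and the factor $1$ otherwise. So the leading term is never negative, and it is at least $\vartheta$ for a single visit with $X=x_2$. The error term is $o(\vartheta)$.

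Let $\bar F_a$ be the average of $F_a$ over the $N$ observed pasts. On $\mathcal E$, the two posterior means of $\bar F_0$ agree. By (15) and (16), those of $\bar F_1$ differ by at least
$$c'\Delta\,\vartheta\,\pi^\circ(W)\ge c'N^{-r'}k^{-5m}.\tag{17}$$

Given the kernel, $\bar F_a$ has mean $\psi_a$, and its variance is at most $CK/N$ by (6). The posterior is a product over words, so on $\mathcal E$ the posterior variance of $\bar F_a$ is at most $Cm/N$. Under either prior, $\beta$ is therefore within $O_P\{(K/N)^{1/2}\}$ of the log ratio of that prior's posterior means.

Suppose an estimator attains some $r\in(r',1/2)$. The mixtures agree on $\mathcal E$, so the estimator is within $o_P(N^{-r})$ of both log ratios. This contradicts (17). Letting $\epsilon\to0$ shows that the exponent is at most $r_M$.

**The exponent never exceeds $1/2$.** Fix a large $k$. In $\bar q$, multiply the probabilities of positive outcomes under treatment by $g\in(0,1]$, and move the remaining mass to zero. For $g$ near one this is a small perturbation.

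The last $k$ records form an irreducible finite Markov chain. As $T\to\infty$, $e^\beta$ therefore converges to a positive rational function of $g$. This function tends to zero as $g\to0$, so it is nonconstant on every interval. Choose two values near one with different limits, and divide the interval between them into $\lceil N^{1/2}\rceil$ equal steps. Two adjacent kernels have effects at least $c'N^{-1/2}$ apart, while the divergence between their sample laws is at most $C$. Le Cam's two-point bound excludes an error of $o_P(N^{-1/2})$. ∎

## APPENDIX D. Proof of Theorem 3

Let $s_p\in(0,1)$ solve $\Lambda(s)=2\gamma_ps$. Apply Lemma 3(a) with $s=s_p$, and take $k=\lceil(1+\epsilon)\log N/(\lambda+2\gamma_p)\rceil$. Then
$$\max_{u\in W}N\pi^\circ(u)\alpha_p^2\le N^{-\epsilon},\qquad\alpha_p^2\,\pi^\circ(W)\ge c'N^{-(1+\epsilon)(1-s_p+\epsilon)}.$$
At each $u\in W$, set $p=\bar p+\alpha_p\sigma_u$ with independent uniform signs. This is a small perturbation.

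Fix $t>k$ and regard the new participant's history $H_t$ as additional data. The posterior log odds of $\sigma_u$ is a sum over the visits to $u$. Each term is $O(\alpha_p)$ and has conditional mean $O(\alpha_p^2)$.

Leave out the last $k$ records of $H_t$. The remaining sum has expected absolute value $O(N^{-\epsilon/2})$. The omitted records add $O(k\alpha_p)=o(1)$, and they spell $u$ with conditional probability at least $c'\pi^\circ(u)$. The expected posterior variance of $p(H_t)$ is therefore at least $c'\alpha_p^2\pi^\circ(W)$. Since $T\ge2k$,
$$\sup_{\mathcal Q_\eta}\mathbb E\|\tilde p-p\|^2\ge c'N^{-(1+\epsilon)(1-s_p+\epsilon)}.$$

For $\mu_a$, multiply the probabilities of positive outcomes in both arms by $1+\alpha_\mu\tau_u$. The same argument gives the same bound with $s_\mu$, the solution of $\Lambda(s)=2\gamma_\mu s$. Both constructions preserve (1). The product in the theorem is thus at least $N^{-1+(s_p+s_\mu)/2-O(\epsilon)}$.

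It remains to show that $s_p+s_\mu>1$. On $(0,1)$, the function $\Lambda(s)/(2s)$ is a product of nonnegative, decreasing, convex functions. It is therefore decreasing and convex. If $s_p+s_\mu\le1$, Jensen's inequality would give
$$\gamma=\frac{\Lambda(s_p)}{2s_p}+\frac{\Lambda(s_\mu)}{2s_\mu}\ge2\Lambda(1/2)=R_{1/2},$$
contrary to the hypothesis. Taking $\epsilon$ small completes the proof. ∎
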